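# Computational Barriers to Differentially Private Regression-Based Conditional Independence Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression-based conditional independence tests (RCIT) are used for private causal discovery from numerical data. Known bounds on their sensitivity grow polynomially with the complexity of the regression functions. We show that this growth is statistically unnecessary but, under hardness assumptions, unavoidable in polynomial time.

Consider detecting dependence of a fixed strength between additive noises of bounded variance, when the regression functions have Gaussian-kernel norm at most $B$. Without privacy, $O(B^2)$ samples suffice in polynomial time. With $\epsilon$-differential privacy, $O(B^2+1/\epsilon)$ suffice in unlimited time and $O(B^2+B/\epsilon)$ in polynomial time. At $\epsilon=B^{-2}$, with the dimension allowed to grow with $B$, we prove two lower bounds for polynomial-time private tests. They need $B^{2+c}$ samples if continuous LWE is exponentially hard, where $c>0$ depends on the running time. They need $B^{12/5-o(1)}$ samples under a low-degree conjecture for an explicit problem. For a cosine model with $d$ binary covariates and $\epsilon=1/d$, hardness of low-noise LPN gives a tight gap: $\Theta(d)$ samples in unlimited time against $d^{2-o(1)}$ in polynomial time.

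## Introduction

Constraint-based causal discovery deletes an edge $X-Y$ when it finds a set $\mathbf Z$ with $X\perp\!\!\!\perp Y\mid\mathbf Z$. For numerical data, this conditional independence (CI) is often tested by regressing $X$ and $Y$ on $\mathbf Z$ and applying the Hilbert-Schmidt independence criterion (HSIC) (Gretton et al. 2005) to the residuals.

Several private tests are now available. (Wang, Pang, and Song 2020) treats categorical $\mathbf Z$, and (Kim and Schrab 2023) gives optimal HSIC tests without a conditioning set. For numerical $\mathbf Z$, (Zhang et al. 2023) combines HSIC with kernel ridge regression (KRR), while (Kalemaj, Kasiviswanathan, and Ramdas 2024) uses products of KRR residuals. Both rely on the bound of (Kusner et al. 2016): for $m$ records with bounded responses and ridge parameter $\lambda\le1$, changing one record moves the fitted values by $O(\lambda^{-3/2}/m)$. Fitting all functions of norm $B$ calls for $\lambda$ of order $B^{-2}$, so this bound is $O(B^3/m)$.

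We ask how much of the factor $B^3$ can be removed. We also consider a question raised in (Zhang et al. 2023): how should a test with large or infinite sensitivity be made private? Our contributions are as follows:

- We give a polynomial-time score of sensitivity $O(B/m)$, and a score of sensitivity $O(1/m)$ with no time bound. Both reach any fixed accuracy with $O(B^2)$ samples (Theorem 1).
- We prove that a polynomial factor in $B$ is necessary for every polynomial-time private test, however it is built, if continuous LWE is exponentially hard (Theorem 2 and Corollary 2). A low-degree conjecture gives an explicit exponent (Theorem 3). In particular, it rules out sensitivity $B^{1/2-\Omega(1)}/m$ when $m$ is of order $B^2$.
- Assuming low-noise LPN is hard, we exhibit a causal model in which the generic factor $1/\epsilon$ paid by subsample-and-aggregate is essentially optimal in polynomial time. In unlimited time, an additive $O(1/\epsilon)$ suffices (Theorem 4).

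| Model | Non-private, polynomial time | Private, unlimited time | Private, polynomial time: upper bound | Private, polynomial time: conditional lower bound |
|---|---|---|---|---|
| Gaussian kernel, $\epsilon=B^{-2}$ | $O(B^2)$ | $\Theta(B^2)$ | $O(B^3)$ | $B^{2+c}$ (CLWE); $B^{12/5-o(1)}$ (low degree) |
| Cosine, $\epsilon=1/d$ | $O(d)$ | $\Theta(d)$ | $O(d^2)$ | $d^{2-o(1)}$ (LPN) |

Table 1: Sample sizes for deciding one CI relation.

To our knowledge, these are the first statistical-computational gaps for private CI testing. The closest work is (Georgiev and Hopkins 2022), which derives gaps for private sparse mean estimation and parity learning from the robustness of private algorithms. (Chen et al. 2026) does so for Bayesian estimation. We use the same principle for algorithms that release a single bit.

Fitting a hard periodic label by a polynomial outside a rare event comes from hardness proofs for agnostic learning (Daniely 2016; Tiegel 2023). (Song, Zadik, and Bruna 2021) links cosine regression to continuous LWE. Our reduction must also produce two conditionally independent responses from one noisy label, which we do by a positive deconvolution. Theorem 3 adapts the hidden-direction method (Diakonikolas, Kane, and Stewart 2017), and its low-degree calculation follows (Mao and Wein 2021). Related lower bounds for robust regression appear in (Diakonikolas, Kong, and Stewart 2019; Adil et al. 2026).

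## Preliminaries

### Differential Privacy

Two datasets of $m$ records are neighbors if they differ in one record. Throughout, $0\le\epsilon\le1$.

**Definition 1.** *(Dwork et al. 2006) An algorithm $\mathcal A$ is $(\epsilon,\delta)$-private if $\mathbb P[\mathcal A(\mathcal D)\in O]\le e^\epsilon\,\mathbb P[\mathcal A(\tilde{\mathcal D})\in O]+\delta$ for all neighbors $\mathcal D,\tilde{\mathcal D}$ and all events $O$. It is $\epsilon$-private if $\delta=0$.*

The sensitivity $\Delta$ of a real score is its largest change between neighbors. Adding Laplace noise of scale $\Delta/\epsilon$ makes the score $\epsilon$-private. Our lower bounds use privacy only through the following standard coupling fact; see (Acharya, Sun, and Zhang 2018).

**Lemma 1.** *If $\mathcal A$ is $(\epsilon,\delta)$-private with values in $\{0,1\}$, then for all record distributions $P,Q$,*
$$|P^m(\mathcal A=1)-Q^m(\mathcal A=1)|\le 2(\epsilon+\delta)\,m\,\mathrm{TV}(P,Q).$$

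*Proof.* One record changes the probability of output 1 by at most $e^\epsilon-1+\delta\le2(\epsilon+\delta)$. The two samples can be coupled to differ in $m\,\mathrm{TV}(P,Q)$ records on average. □

### Regression-Based Conditional Independence Testing

Let $\mathcal H$ be the reproducing kernel Hilbert space of $e^{-|z-z'|^2/2}$ on $\mathbb R^d$, with unit-norm feature map $\phi$. Expanding $e^{\langle z,z'\rangle}$ in powers shows that, for a unit vector $v$,
$$\Big\|e^{-|z|^2/2}\sum_j b_j\langle v,z\rangle^j\Big\|_{\mathcal H}^2=\sum_j b_j^2\,j!.\tag{1}$$

**Definition 2.** *The model $\mathcal M(B,d)$, for $B\ge1$, consists of the laws of*
$$X=f(\mathbf Z)+U,\qquad Y=g(\mathbf Z)+V.$$
*Here $\|f\|_{\mathcal H},\|g\|_{\mathcal H}\le B$, and $\mathbf Z$ has any law on $\mathbb R^d$. The pair $(U,V)$ is independent of $\mathbf Z$, and each of $U,V$ has mean zero and variance at most 3.*

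Padding $\mathbf Z$ with zeros embeds the model in any higher dimension. Let $\psi$ be the Gaussian feature map on $\mathbb R$, and let
$$h(U,V)=\|\mathbb E[\psi(U)\otimes\psi(V)]-\mathbb E\psi(U)\otimes\mathbb E\psi(V)\|$$
be the square root of HSIC. In this model, $h(U,V)=0$ if and only if $X\perp\!\!\!\perp Y\mid\mathbf Z$.

**Definition 3.** *A $\rho$-test for $\mathcal M(B,d)$ takes $m$ i.i.d. records and distinguishes $h=0$ from $h\ge\rho$, with both error probabilities at most $1/3$ throughout the model.*

### Computation

Running time includes reading the data. Our hardness assumptions concern randomized circuits, so parameters may be hard-wired. As is customary for continuous LWE, real numbers are read to the finite precision an algorithm needs. We suppress rounding errors in the reductions, which can be made exponentially small at polynomial cost.

A problem is *hard for size $T$* if, in all sufficiently large dimensions, no circuit of size $T$ distinguishes its two cases with advantage at least $1/10$.

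## Sensitivity Analysis With and Without a Time Limit

For $u,v\in\mathbb R^m$, let $\hat h(u,v)$ be $h$ evaluated at the empirical law of the pairs $(u_i,v_i)$. The score of (Zhang et al. 2023), with unit bandwidths, is $(m/(m-1))^2\hat h^2$ at the KRR residuals. Put
$$\mathrm{dist}(u,u')=\frac1m\sum_i\min\{|u_i-u_i'|,1\}.$$

The empirical cross-covariance is $\frac1m\sum_i\psi(u_i)\otimes(\psi(v_i)-\overline{\psi(v)})$. Each second factor has norm at most $\sqrt2$, and $\|\psi(s)-\psi(t)\|\le\min\{|s-t|,\sqrt2\}$. Changing the two arguments in turn gives
$$|\hat h(u,v)-\hat h(u',v')|\le2\,\mathrm{dist}(u,u')+2\,\mathrm{dist}(v,v').\tag{2}$$

Write $\mathbf U,\mathbf V$ for the vectors of true noises. Each of the three empirical means in $\hat h$ has expected error at most $m^{-1/2}$, so
$$\mathbb E|\hat h(\mathbf U,\mathbf V)-h(U,V)|\le3/\sqrt m.\tag{3}$$

Equ. (2) and the bound of (Kusner et al. 2016) give the benchmark sensitivity $O(\lambda^{-3/2}/m)$. Theorem 3 of (Zhang et al. 2023) states a bound of order $m^{-2}$ for fixed $\lambda$ and bandwidths, but that order cannot hold. If $\mathbf Z$ is constant and $X=Y\in\{0,1\}$ with a fraction $t$ of ones, then $\hat h=2t(1-t)(1-e^{-1/2})$. Near $t=1/3$, one record changes the score by order $1/m$.

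### Two Scores

Fix an accuracy parameter $\tau\ge12$. Both of our losses equal $r^2/2$ for $|r|\le\tau$. For $|r|>\tau$, the Huber loss equals $\tau|r|-\tau^2/2$ and the truncated loss equals $\tau^2/2$. For the loss $\ell$ in use, write
$$L_X(f')=\frac1m\sum_i\ell(X_i-f'(\mathbf Z_i)),$$
and define $L_Y$ likewise.

**The convex score.** Use the Huber loss and $\lambda=(\tau B)^{-2}$. Let $\hat f$ minimize $L_X(f')+\frac\lambda2\|f'\|_{\mathcal H}^2$, and let $\hat u_i$ be $X_i-\hat f(\mathbf Z_i)$ clipped to $[-\tau,\tau]$. Define $\hat v$ from $Y$ in the same way, and set $S_1=\hat h(\hat u,\hat v)$.

**The nonconvex score.** Use the truncated loss. Let $\Lambda_X(f')=L_X(f')-\inf_{\|f''\|\le B}L_X(f'')$, and define $\Lambda_Y$ likewise. Set
$$S_2=\inf_{\|f'\|,\|g'\|\le B}\Big\{\hat h\big(X-f'(\mathbf Z),Y-g'(\mathbf Z)\big)+\tau\Lambda_X(f')+\tau\Lambda_Y(g')\Big\}.$$

**Theorem 1.** *Over all datasets, $S_1$ has sensitivity at most $4(1+\tau^2B)/m$, and $S_2$ has sensitivity at most $(4+2\tau^3)/m$. If $m\ge\tau^{10}B^2$, then throughout $\mathcal M(B,d)$ both scores satisfy $\mathbb E|S_j-h(U,V)|\le C/\tau$, with $C$ absolute.*

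The analysis of $S_1$ builds on the known stability of kernel methods with Lipschitz losses (Bousquet and Elisseeff 2002; Christmann and Steinwart 2007). We first show that either loss identifies the regression function. Let
$$Q(f')=\frac1m\sum_i\min\{(f'-f)(\mathbf Z_i)^2,1\}.$$

**Lemma 2.** *If $m\ge\tau^{10}B^2$, then for either loss there is a random variable $W_X\ge0$ with $\mathbb EW_X\le600/\tau^2$ such that*
$$Q(f')/4\le L_X(f')-L_X(f)+W_X\quad\text{whenever }\|f'\|_{\mathcal H}\le2\tau^2B.$$

*Proof.* We claim that, for every real $t$,
$$\mathbb E[\ell(U+t)-\ell(U)]\ge\min\{t^2,1\}/4-576/\tau^2.\tag{4}$$

Suppose $|t|\le\tau/2$. The difference inside the expectation equals $Ut+t^2/2$ when $|U|\le\tau/2$. Otherwise it deviates from this by at most $\tau|t|+|Ut|+t^2/2\le8|t|U^2/\tau$. Its mean is therefore at least $t^2/2-24|t|/\tau\ge t^2/4-576/\tau^2$.

Suppose $|t|>\tau/2$. Then $\ell(U+t)\ge\tau^2/32$ on the event $|U|\le\tau/4$, which has probability at least $1-48/\tau^2$. Since $\mathbb E\ell(U)\le3/2$, the mean is at least $\tau^2/32-3\ge1$. This proves Equ. (4).

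Now condition on the $\mathbf Z_i$. Each summand of $L_X(f')-L_X(f)$ is a $\tau$-Lipschitz function of $(f-f')(\mathbf Z_i)$ that vanishes at zero, and $\|f-f'\|_{\mathcal H}\le4\tau^2B$. By symmetrization and contraction, the largest deviation of $L_X(f')-L_X(f)$ from its conditional mean has expectation at most
$$4\tau\cdot4\tau^2B\cdot\mathbb E\Big\|\frac1m\sum_i\pm\phi(\mathbf Z_i)\Big\|\le\frac{16\tau^3B}{\sqrt m}\le\frac{16}{\tau^2},$$
where the signs are independent and uniform. Take $W_X$ to be this deviation plus $576/\tau^2$. □

*Proof of Theorem 1.*

*Sensitivity of $S_1$.* Let two datasets differ in record 1. Denote their fits by $\hat f,\tilde f$ and their clipped residuals by $\hat u,\tilde u$, and put $\chi=\hat f-\tilde f$. The optimality condition is $\lambda\hat f=\frac1m\sum_i\hat u_i\phi(\mathbf Z_i)$. Clipping is nondecreasing and 1-Lipschitz, so for $i\ge2$,
$$(\hat u_i-\tilde u_i)\chi(\mathbf Z_i)\le-(\hat u_i-\tilde u_i)^2.$$
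Subtracting the two optimality conditions and taking the inner product with $\chi$ gives
$$\frac1m\sum_{i\ge2}(\hat u_i-\tilde u_i)^2\le\frac{2\tau}m\|\chi\|-\lambda\|\chi\|^2\le\frac{\tau^2}{\lambda m^2}.$$
By Cauchy-Schwarz, $\mathrm{dist}(\hat u,\tilde u)\le(1+\tau^2B)/m$. The same holds for $Y$, and Equ. (2) gives the claim.

*Accuracy of $S_1$.* Optimality gives $L_X(\hat f)+\frac\lambda2\|\hat f\|^2\le L_X(f)+\frac1{2\tau^2}$. With probability at least $1-3/\tau^2$ we have $L_X(f)\le\tau^2/2$. On that event $\|\hat f\|\le2\tau^2B$, so Lemma 2 gives $Q(\hat f)\le2/\tau^2+4W_X$. Since $Q\le1$ always, $\mathbb EQ(\hat f)=O(\tau^{-2})$. Hence
$$\mathbb E\,\mathrm{dist}(\hat u,\mathbf U)\le\sqrt{\mathbb EQ(\hat f)}+\mathbb P(|U|>\tau)=O(1/\tau).$$
Argue likewise for $Y$ and apply Equ. (2) and Equ. (3).

*Sensitivity of $S_2$.* For fixed $f',g'$, one record changes the $\hat h$ term by at most $4/m$ and each $\Lambda$ by at most $\tau^2/m$. An infimum over a fixed set preserves the resulting bound.

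*Accuracy of $S_2$.* Lemma 2 gives $\Lambda_X(f)\le W_X$ and $\Lambda_X(f')\ge Q(f')/4-W_X$, and similarly for $Y$. By Equ. (2), replacing $f$ by $f'$ changes $\hat h$ by at most $2\sqrt{Q(f')}$. Since $\tau Q/4-2\sqrt Q\ge-4/\tau$, we obtain
$$-8/\tau-\tau(W_X+W_Y)\le S_2-\hat h(\mathbf U,\mathbf V)\le\tau(W_X+W_Y).$$
Take expectations and use Equ. (3). □

**Corollary 1.** *Fix $\rho\in(0,1]$. With constants depending only on $\rho$, the model $\mathcal M(B,d)$ has the following $\rho$-tests:*

1. *a non-private test with $m=O(B^2)$, running in time polynomial in $m,B,d$;*
2. *an $\epsilon$-private test with $m=O(B^2+B/\epsilon)$, running in time polynomial in $m,B,d$;*
3. *an $\epsilon$-private test with $m=O(B^2+1/\epsilon)$.*

*Proof.* Choose $\tau$ with $C/\tau\le\rho/24$. Reject when the score exceeds $\rho/2$, after adding Laplace noise in the private cases. The estimation error reaches $\rho/4$ with probability at most $1/6$. The same holds for the noise once $\Delta\le\rho\epsilon/8$.

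The objective defining $S_1$ is smooth and strongly convex, with condition number at most $1+1/\lambda$. Gradient descent in the span of the $\phi(\mathbf Z_i)$ therefore computes $S_1$ to within $1/m$ in polynomial time. This error affects only the constants. □

## Lower Bounds for Private RCIT in Polynomial Time

Let $p(x)=1/(\pi\cosh x)$, a density of variance $\pi^2/4$, and let $\mu=1/80$. We use two dependent noise laws:
$$\nu_1:\ (N_1+\mu\cos s,\ N_2+\mu\cos s),\qquad \nu_2:\ (G_1+\beta,\ G_2+\beta).$$
Here the $N_i$ have density $p$, $s$ is uniform on $[0,2\pi)$, the $G_i$ are standard normal, and $\beta$ is a uniform sign, all independently. Both laws are allowed by Def. 2 and have nonzero covariance. Let $\rho_0>0$ be the smaller of their two values of $h$. It is an absolute constant.

### Bound From Continuous LWE

**Definition 4.** *(CLWE) Let $\omega=\sqrt{8\pi n}$. We observe i.i.d. pairs $(\xi,t)$ with $\xi\sim N(0,I_n)$. In the uniform case, $t$ is uniform on $[0,2\pi)$ and independent of $\xi$. In the planted case, $t=\omega\langle w,\xi\rangle+\zeta\bmod 2\pi$, where $w$ is one uniformly random unit vector and $\zeta\sim N(0,n^{-2})$ is fresh noise.*

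This is the continuous learning with errors problem of (Bruna et al. 2021), with frequency $2\sqrt n$ and noise width $1/(\sqrt{2\pi}\,n)$ in their normalization. They give a quantum reduction to it from worst-case lattice problems with polynomial approximation factors. The next theorem is unconditional.

**Theorem 2.** *Let $0<\theta\le1$, $B\ge(23/\theta)^{\theta n}$ and $d\ge n+1$. Suppose an $(\epsilon,\delta)$-private $\rho_0$-test for $\mathcal M(B,d)$ uses $m$ records, where*
$$m(\epsilon+\delta)\le\tfrac1{60}\,e^{\theta^2n/2800}.$$
*Then CLWE in dimension $n$ can be distinguished with advantage at least $2/15$, using $m$ samples, one call to the test and polynomial additional time.*

Adding fresh noise to two copies of $\cos t$ would not prove this, because the two responses would share $\zeta$ and remain conditionally dependent. The following lemma removes the shared noise up to an exponentially small error.

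**Lemma 3.** *There are densities $q_t$ on $\mathbb R^2$, $2\pi$-periodic in $t$ and samplable in polynomial time, with the following property. For every real $s$, the mixture $\mathbb E_\zeta\,q_{s+\zeta}$ is within total variation $40^{-n}$ of $p(x-\mu\cos s)\,p(y-\mu\cos s)$.*

*Proof.* We have
$$\frac{p(x-u)}{p(x)}=\frac1{\cosh u-\tanh x\,\sinh u}.$$
For real $x$ and complex $|u|\le1/2$, the denominator is within $e^{1/2}-1<2/3$ of 1. Hence
$$\frac{p(x-\mu v)\,p(y-\mu v)}{p(x)p(y)}=1+\sum_{j\ge1}c_j(x,y)v^j\tag{5}$$
is analytic and bounded by 9 on $|v|\le40$. Cauchy's estimate gives $|c_j|\le9\cdot40^{-j}$, uniformly in $x,y$. For real $v$, the left side integrates to 1 against $p(x)p(y)$. Therefore every $c_j$ integrates to 0.

For $1\le j\le n$, define
$$K_j(t)=2^{-j}\sum_{l=0}^j\binom jl e^{(j-2l)^2/(2n^2)}\cos\big((j-2l)t\big).$$
Then $|K_j|\le e^{1/2}<2$. Since $\mathbb E\cos(k(s+\zeta))=e^{-k^2/(2n^2)}\cos ks$, we also have $\mathbb EK_j(s+\zeta)=\cos^js$. Set
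$$q_t(x,y)=p(x)p(y)\Big(1+\sum_{j=1}^nc_j(x,y)K_j(t)\Big).$$

The sum has modulus at most $18/39<1/2$. Thus $q_t$ is a density, and rejection sampling from $p(x)p(y)$ draws from it. The $c_j$ are computed by power series inversion. Finally, $\mathbb E_\zeta q_{s+\zeta}$ is $p(x)p(y)$ times the degree-$n$ truncation of Equ. (5) at $v=\cos s$. The omitted terms sum to at most $40^{-n}$ in modulus. □

The reduction is given in Alg. 1.

> **Algorithm 1: Distinguishing CLWE with a private CI test**
>
> **Input:** CLWE samples $(\xi_i,t_i)_{i\le m}$, parameter $\theta$, test $\mathcal A$.
>
> 1. Set $\mathbf Z_i=\sqrt\theta\,\big(\xi_i,\sqrt{(2n-|\xi_i|^2)_+}\big)\in\mathbb R^{n+1}$.
> 2. Draw $(X_i,Y_i)$ from $q_{t_i}$, independently for each $i$.
> 3. Return "planted" if $\mathcal A$ accepts $X\perp\!\!\!\perp Y\mid\mathbf Z$, and "uniform" otherwise.

*Proof of Theorem 2.*

*Case (1): uniform.* Here $t$ has the law of $s+\zeta\bmod2\pi$ with $s$ uniform. By Lemma 3, a record is within total variation $40^{-n}$ of the model with $f=g=0$ and noise law $\nu_1$. This model has $h\ge\rho_0$.

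*Case (2): planted.* Fix $w$. Let $r=\lfloor\theta n\rfloor$, and let $P_r$ be the degree-$r$ Taylor polynomial of the cosine at zero. Define
$$f(z)=\mu\,e^{\theta n-|z|^2/2}\,P_r\big(\omega\langle(w,0),z\rangle/\sqrt\theta\big).$$
Since $\omega^2/\theta=(8\pi/\theta^2)\,\theta n$, Equ. (1) gives
$$\|f\|_{\mathcal H}^2\le e^{2\theta n}\sum_{j\le r}\Big(\frac{8\pi}{\theta^2}\Big)^j\frac{(\theta n)^j}{j!}\le\Big(\frac{8\pi e^3}{\theta^2}\Big)^{\theta n}\le B^2.$$

Write $s=\omega\langle w,\xi\rangle$, and let $E$ be the event that $|\xi|^2\le2n$ and $|s|\le\theta n/e^2$. The chi-square and Gaussian tail bounds give
$$\mathbb P(E^c)\le e^{-n/8}+2e^{-\theta^2n/(16\pi e^4)}.$$
On $E$ we have $|\mathbf Z|^2=2\theta n$, so $f(\mathbf Z)=\mu P_r(s)$. Taylor's theorem then gives
$$|f(\mathbf Z)-\mu\cos s|\le\Big(\frac{e|s|}{r+1}\Big)^{r+1}\le e^{-\theta n}.$$

Define a model $P_w$ by drawing $\xi$ conditioned on $E$, forming $\mathbf Z$, and setting $X=f(\mathbf Z)+N_1$ and $Y=f(\mathbf Z)+N_2$. Then $P_w\in\mathcal M(B,n+1)$ and $h=0$. Shifting $p$ by $u$ moves it by at most $\frac{|u|}2\int|p'|=|u|/\pi$ in total variation. With Lemma 3, a record of Alg. 1 is therefore within $40^{-n}+e^{-\theta n}+\mathbb P(E^c)$ of $P_w$.

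*Combining the cases.* As $16\pi e^4<2800$, the two distances sum to at most $6e^{-\theta^2n/2800}$. By Lemma 1, the advantage is at least $\frac13-\frac{12}{60}=\frac2{15}$ for every $w$. □

In $P_w$, the regression function is bounded by $2\mu$ on the support of $\mathbf Z$. So the hardness does not come from large regression values in the model.

**Corollary 2.** *Fix $a>0$, and consider $(\epsilon,\delta)$-private $\rho_0$-tests for $\mathcal M(B,d)$ with running time at most $B^a$.*

1. *Suppose CLWE is hard for size $2^{\kappa n}$, for some $\kappa>0$. There are $c,C>0$, depending on $a$ and $\kappa$, such that for all large $B$ and all $d\ge C\log B$,*
$$m(\epsilon+\delta)\ge B^c.$$
2. *Suppose only that CLWE is hard for size $2^{n^\gamma}$, for some $\gamma\in(1/2,1)$. There are $c,C>0$, depending on $a$ and $\gamma$, such that for all large $B$ and all $d\ge C(\log B)^{1/\gamma}$,*
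$$m(\epsilon+\delta)\ge\exp\big(c(\log B)^{2-1/\gamma}/(\log\log B)^2\big).$$

*Proof.* For $n\le B$, Alg. 1 has circuit size at most $B^{a'}$, where $a'$ depends only on $a$.

For part 1, take $n=\lceil(a'/\kappa)\log_2B\rceil$. Choose a constant $\theta$ small enough that $\theta n\log(23/\theta)\le\log B$.

For part 2, take $n=\lceil(a'\log_2B)^{1/\gamma}\rceil$ and $\theta=\log B/(n\log n)$. For large $B$ we have $23/\theta\le n$, so again $(23/\theta)^{\theta n}\le B$.

In both cases, Theorem 2 and the assumption force $m(\epsilon+\delta)>e^{\theta^2n/2800}/60$. □

### An Explicit Exponent

The exponent $c$ above is small and depends on $a$. A different assumption gives one exponent for all polynomial running times.

For $0<\eta\le1/10$, put $\sigma=b\sqrt\eta$, where $b\le1/2$ is a small positive absolute constant. Define a random variable $T$ as follows:

- With probability $1-\eta$, $T$ is uniform on $[\sigma(1-\eta),\sigma(1+\eta)]$.
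- With probability $\eta$, $T=R/\sqrt\eta$, where $R$ is supported on $[-\sqrt3,\sqrt3]$.

We choose $R$ so that the first three moments of $T$ are $0,1,0$. This requires the first three moments of $R$ to take prescribed values within $O(b)$ of $0,1,0$, which are the moments of the uniform law on $[-\sqrt3,\sqrt3]$. Add to that uniform density the polynomial of degree at most three, with integral zero, that makes the correction. Its sup norm is $O(b)$, so the result is a density when $b$ is small.

**Definition 5.** *(Hidden-direction problem) We observe i.i.d. vectors $y_1,\dots,y_m\in\mathbb R^n$. In the Gaussian case, their law is $N(0,I_n)$. In the planted case, for one uniformly random unit vector $w$, the component along $w$ has the law of $T$, and the orthogonal component is an independent standard Gaussian.*

Let $\mathrm{Adv}_D$ be the largest difference between the two expectations of a polynomial in the sample that has degree at most $D$ and variance 1 in the Gaussian case.

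**Lemma 4.** *If $D\le\eta^2n/576$, then $1+\mathrm{Adv}_D^2\le\exp\big(2\cdot12^4\,mD^2/(\eta^2n^2)\big)$.*

*Proof.* Let $\alpha_j=\mathbb E\,\mathrm{He}_j(T)/\sqrt{j!}$, where $\mathrm{He}_j$ is the $j$-th Hermite polynomial. Moment matching gives $\alpha_1=\alpha_2=\alpha_3=0$.

For standard normal $G$, we have $\mathrm{He}_j(t)=\mathbb E(t+iG)^j$ and $\mathbb E|G|^j\le\sqrt{j!}$. Also $\mathbb E|T|^j\le(3/\eta)^{(j-2)/2}$, because $\mathbb ET^2=1$ and $T^2\le3/\eta$. For $j\ge4$, it follows that
$$|\alpha_j|\le2^j\big((3/\eta)^{(j-2)/2}+1\big)\le\eta\,(12/\eta)^{j/2}.$$

The quantity $1+\mathrm{Adv}_D^2$ is the squared norm of the likelihood ratio projected onto polynomials of degree at most $D$. Let $w'$ be an independent copy of $w$. Hermite orthogonality gives
$$1+\mathrm{Adv}_D^2=\sum_{j_1+\dots+j_m\le D}\Big(\prod_i\alpha_{j_i}^2\Big)\,\mathbb E\langle w,w'\rangle^{j_1+\dots+j_m}.$$
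For $l\le D$, we have $0\le\mathbb E\langle w,w'\rangle^l\le u^l$ with $u=\sqrt{D/n}$. Since $12u/\eta\le1/2$, the sum is at most
$$\Big(1+\sum_{j\ge4}\eta^2(12u/\eta)^j\Big)^m\le\exp\big(2m\eta^2(12u/\eta)^4\big).\qquad\square$$

**Assumption LD.** *Consider any sequence of problems in Def. 5 with $n\to\infty$ and $m\le n^{O(1)}$. If $\mathrm{Adv}_D\to0$ for some $D=n^{\Omega(1)}$, then the problems are hard for every polynomial size.*

This is the low-degree conjecture (Kunisky, Wein, and Bandeira 2019), assumed only for this family. It is unproved.

**Theorem 3.** *Under Assumption LD, the following holds for all $a>0$, $0<\kappa<1$ and all large $B$. Every $(\epsilon,\delta)$-private $\rho_0$-test for $\mathcal M(B,\lfloor B^2\rfloor)$ with $m\ge B^2$ and running time at most $B^a$ satisfies*
$$m(\epsilon+\delta)\ge B^{1-\kappa}m^{-1/4}.$$

*Proof.* Put $\eta=B^{\kappa/2-1}m^{1/4}$. Lemma 1 always gives $m(\epsilon+\delta)\ge1/6$, which proves the claim for large $B$ when $\eta>1/10$.

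Otherwise take $n=\lfloor\sigma^2B^2/(2e)\rfloor$ and $D=\lfloor B^{\kappa/2}\rfloor$. Then $n+1\le B^2$. Since $\eta\ge B^{(\kappa-1)/2}$, we have $n=\Omega(B^{3/2})$ and $D/(\eta^2n)\to0$. Moreover, $mD^2/(\eta^2n^2)=O(B^{-\kappa})$. By Lemma 4 and Assumption LD, the hidden-direction problem is hard.

From each sample $y$, draw a fresh sign $\beta$ and standard normals $G_1,G_2$. Form
$$\mathbf Z=\Big(\frac{\beta y}{\sqrt{2n}},\ \sqrt{\Big(1-\frac{|y|^2}{2n}\Big)_+}\Big),\qquad X=\beta+G_1,\qquad Y=\beta+G_2.$$

*Case (1): Gaussian.* The vector $\mathbf Z$ is a function of $\beta y$, which is independent of $\beta$. The record therefore follows the model with $f=g=0$ and noise law $\nu_2$.

*Case (2): planted.* Define
$$f(z)=\frac{\sqrt{2n}}\sigma\,e^{(1-|z|^2)/2}\,\langle(w,0),z\rangle.$$
By Equ. (1), $\|f\|_{\mathcal H}=\sqrt{2en}/\sigma\le B$. Let $E$ be the event that $T$ comes from its first component and $|y|^2\le2n$. In that component $T^2\le1$, so Chebyshev's inequality gives $\mathbb P(E^c)\le\eta+2/n\le2\eta$.

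On $E$, we have $f(\mathbf Z)=\beta T/\sigma$, which is within $\eta$ of $\beta$. Consider the model in which $\mathbf Z$ has its law given $E$, with $X=f(\mathbf Z)+G_1$ and $Y=f(\mathbf Z)+G_2$. It has $h=0$, and our record is within total variation $3\eta$ of it.

*Combining the cases.* By Lemma 1, the test distinguishes the two cases with advantage at least $1/3-6\eta m(\epsilon+\delta)$. Hardness forces $m(\epsilon+\delta)\ge1/(30\eta)$, which exceeds $B^{1-\kappa}m^{-1/4}$ for large $B$. □

A test may ignore extra records, so the restriction $m\ge B^2$ loses nothing at $\epsilon=B^{-2}$ and $\delta\le\epsilon$. Theorem 3 then gives $m\ge B^{12/5-o(1)}$, as in Table 1.

### Consequence for Sensitivity

**Corollary 3.** *Let $S$ be any score computable in time $B^a$. Suppose that, throughout $\mathcal M(B,d)$ and with probability at least $2/3$, $S\le s_0$ when $h=0$ and $S\ge s_0+\Gamma$ when $h\ge\rho_0$, where $\Gamma>0$. Then its sensitivity satisfies:*

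1. *$\Delta\ge\Gamma B^c/m$, under the hypotheses of Corollary 2(1);*
2. *$\Delta\ge\Gamma B^{1-\kappa}/m^{5/4}$, under Assumption LD, for each fixed $\kappa\in(0,1)$, all large $B$ and $m,d\ge B^2$.*

*Proof.* Reject with probability $(S-s_0)/\Gamma$ clipped to $[0,1]$. This is a $(0,\Delta/\Gamma)$-private $\rho_0$-test, so Corollary 2 and Theorem 3 apply. □

With $\lambda$ of order $B^{-2}$ and $m$ of order $B^2$, the factor $\lambda^{-3/2}$ can thus be lowered to $\lambda^{-1/2}$ in polynomial time. Under Assumption LD, it cannot be lowered below $\lambda^{-1/4+o(1)}$ by any choice of regression method or dependence score.

## A Tight Gap for Private Causal Discovery

Any test with errors at most $1/3$, whatever its sensitivity, can be made private by running it on $O(1/\epsilon)$ disjoint samples and taking a noisy majority. This is subsample-and-aggregate (Nissim, Raskhodnikova, and Smith 2007). We now show that its cost can be necessary in polynomial time. The example has the form of the cosine mechanisms simulated in (Zhang et al. 2023), with binary roots.

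Let $X,Z_1,\dots,Z_d$ be independent uniform bits, and let
$$Y=\cos\big(\pi(s_0X+\langle s,\mathbf Z\rangle)\big)+V,$$
where $(s_0,s)\in\{0,1\}^{d+1}$ is unknown and $V$ is independent and uniform on $[-1/2,1/2]$. The edge $X\to Y$ is present exactly when $s_0=1$. The task is to decide this with error at most $1/3$.

In the problem of learning parity with noise (LPN), we observe pairs $(z,\beta)$ with $z$ uniform on $\{0,1\}^d$. Either $\beta$ is an independent uniform bit, or it is $\langle s,z\rangle\bmod2$ for a random secret $s$, flipped with probability $\eta$. The *low-noise LPN assumption* says that, for each fixed $\kappa\in(0,1)$, this problem with $\eta=d^{\kappa-1}$ is hard for every polynomial size. Even lower noise rates are used in cryptography (Brakerski et al. 2019).

**Theorem 4.** *The edge can be decided in polynomial time from $O(d)$ records without privacy. With $\epsilon$-privacy, $O(d+1/\epsilon)$ records suffice in unlimited time and $O(d/\epsilon)$ in polynomial time. Under the low-noise LPN assumption, for all $a>0$, $\kappa\in(0,1)$ and all large $d$, every $(\epsilon,\delta)$-private algorithm deciding the edge in time $d^a$ satisfies*
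$$m(\epsilon+\delta)\ge d^{1-\kappa}/30.$$

*Proof.* The sign of $Y$ reveals the parity. With $d+4$ records, the resulting linear system over $\mathbb F_2$ has full rank with probability at least $7/8$, so Gaussian elimination finds $s_0$. Subsample-and-aggregate then gives the $O(d/\epsilon)$ bound.

Without a time limit, let $M$ be the smallest number of sign errors made by a parity with $s_0=0$. It has sensitivity 1 and equals 0 when the edge is absent. When the edge is present, each candidate errs on each record with probability $1/2$. Hence $M\ge m/4$ except with probability $2^de^{-m/8}$. Comparing $M+\mathrm{Lap}(1/\epsilon)$ with $m/8$ succeeds for $m=O(d+1/\epsilon)$.

For the lower bound, choose a uniform bit $s_0$. From each LPN sample $(z,\beta)$, draw fresh $X$ and $V$, and set $\mathbf Z=z$ and $Y=\cos(\pi(s_0X+\beta))+V$. Run the algorithm and check whether it returns $s_0$.

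If the labels are uniform, the records are independent of $s_0$, so it does so with probability $1/2$. Otherwise each record is within total variation $\eta$ of the model with parameters $(s_0,s)$. By Lemma 1, the probability is then at least $2/3-2\eta m(\epsilon+\delta)$. If $m(\epsilon+\delta)\le1/(30\eta)$, the advantage is at least $1/10$, contrary to the assumption. □

By post-processing, the same lower bound holds for any private algorithm that recovers the causal skeleton within this time.

## Conclusion & Future Work

For dependence of a fixed strength, privacy adds only $O(1/\epsilon)$ records to the $O(B^2)$ used by kernel RCIT. Under exponential hardness of continuous LWE, or under Assumption LD, polynomial-time private tests can require polynomially more. In the cosine model, low-noise LPN makes subsample-and-aggregate essentially optimal in polynomial time.

The lower bounds are conditional, and those for the Gaussian kernel need a dimension that grows with $B$. They also do not match our upper bound. At $\epsilon=B^{-2}$, the polynomial-time sample size lies between $B^{12/5-o(1)}$ (under Assumption LD) and $O(B^3)$. Determining this exponent remains open.
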